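# ERROR BOUNDS AND EXACT PENALTY FUNCTIONS OF ORDER GREATER THAN ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for an equation between Banach spaces whose derivative is Lipschitz, a local error bound of any order $p>1/2$ implies one of order $1$. Nothing is assumed about the rank or range of the derivative, solutions need not be isolated, and the constants do not depend on the spaces. An error bound of order exactly $1/2$ suffices if its constant is small. For equations in $\mathbb R^n$ we find the critical constant, which is attained by $x_1x_2=0$. The implication fails for general inequality systems. For $C^{1,1}$ data in $\mathbb R^n$ we prove it in three cases: nonlinear programs whose linearized implicit equalities are true implicit equalities, monotone variational inequalities over polyhedra, and error bounds for inequality, equality and complementarity constraints that are uniform over locally consistent right-hand sides. In the first two cases, either the $l_1$ penalty function is exact for every locally Lipschitz objective, or some $C^1$ objective has no exact $l_p$ penalty function with $p>1/2$.

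**Key words.** error bound, exact penalty function, Hölder metric subregularity, KKT optimality condition, complementarity constraints, Łojasiewicz exponent

**AMS subject classifications.** 90C30, 90C31, 90C33, 49J53

## 1. Introduction

Our starting point is the nonlinear program

$$
\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i\in I,\qquad h_j(x)=0,\ \ j\in J,
$$

where $x\in\mathbb R^n$, the sets $I$ and $J$ are finite, and the constraint functions are continuously differentiable. Let $C$ be the feasible set, and put

$$
S(x)=\sum_{i\in I}(g_i(x))_+ +\sum_{j\in J}|h_j(x)|.
$$

The $l_p$ penalty function $f+\mu S^p$, where $0<p\le1$, is *exact* at a local minimizer $\bar x$ of (P) if, for some $\mu>0$, it has a local minimum at $\bar x$. The usual source of exactness is an *error bound of order $p$*:

$$
d(x,C)\le\tau S(x)^p\quad\text{for all $x$ near $\bar x$;}\tag{1}
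$$

see [4, 12]. Bounds with $p<1$ have been studied extensively [9], and they replace the bound of order $1$ in convergence theorems for Newton-type methods [1, 15].

Meng and Yang [14], continuing [19], asked for which $p$ exactness yields the KKT condition. For $C^{1,1}$ constraints, every $p\in(1/2,1]$ does. The reason is that the kernel of the contingent derivative of $S^p$ is the same for all these $p$. They proved a corresponding statement for complementarity constraints. First-order analysis therefore cannot distinguish the orders in $(1/2,1)$ from the order $1$, which leads to a prior question: *can the best order in* (1) *lie strictly between $1/2$ and $1$?*

For a single objective, intermediate orders of exactness do occur. With $f(x)=-x^2$ and the constraint $x^3=0$, the $l_p$ penalty function is exact precisely when $p\le2/3$. For error bounds the situation is different.

In section 2 we show that, for $C^{1,1}$ equations between arbitrary Banach spaces, order $p>1/2$ implies order $1$. The derivative then has closed range, Lagrange multipliers exist, and the solution set is a manifold if the kernel of the derivative is complemented. For $C^{1,\alpha}$ equations the threshold is $1/(1+\alpha)$. The transition in fact takes place within the order $1/2$. If $h$ is defined on $\mathbb R^n$ and $h'$ is $L$-Lipschitz, then

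$$
\|h(x)\|\ge c\,d(x,C)^2\ \text{ near }\bar x,\quad\text{with } c>L,
$$

implies a bound of order $1$. The equation $x_1x_2=0$ shows that $c=L$ does not suffice. We also show that, at a local minimizer of a $C^{3,1}$ function on a Banach space, a Łojasiewicz gradient inequality with exponent below $3/4$ implies one with exponent $1/2$.

Section 3 treats (P). Two polynomial inequalities can produce any rational order in $(0,1)$, so a hypothesis is needed. We prove the gap when the inequalities that are implicit equalities of the linearized system also hold with equality on $C$ near $\bar x$. We then express the result in terms of exact penalty functions.

Section 4 treats complementarity constraints. The gap holds for all $C^{1,1}$ systems of inequality, equality and complementarity constraints if the error bound is uniform over locally consistent right-hand sides. Without this uniformity, it holds for $C^{1,1}$ monotone variational inequalities over polyhedra.

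The closest earlier result that we know is due to Ahookhosh, Aragón Artacho, Fleming and Vuong [1]. They observed that, at an *isolated* singular zero of a $C^{1,\alpha}$ map in finite dimensions, the order is at most $1/(1+\alpha)$. For nonisolated zeros the difficulty is that a direction in the kernel of the derivative can stay close to the solution set, whose structure is unknown. Behling and Iusem [3] obtained the manifold structure in finite dimensions, *assuming* a bound of order $1$. Likewise, the Morse–Bott theorems of Feehan [6] and of Rebjock and Boumal [16] start from the optimal Łojasiewicz exponent. Our main tool is a doubling argument, similar in spirit to the proof of Marchaud's inequality [13], which controls the residual and the distance to the unknown solution set together.

We use the following notation. $B_r(x)$ is an open ball, $B_r=B_r(0)$, $T_C(x)$ is the contingent cone, and $\operatorname{ri}$ denotes the relative interior. The space $\mathbb R^n$ carries the Euclidean norm unless stated otherwise. A map is $C^{k,\alpha}$ if its $k$th Fréchet derivative is locally $\alpha$-Hölder. We speak of error bounds for any nonnegative residual $S$ with zero set $C$. The statement $d(x,C)=o(S(x)^p)$ means that (1) holds for every $\tau>0$, on a neighborhood depending on $\tau$. For continuous $S$, it follows from an error bound of any order greater than $p$.

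## 2. Equality constraints

In this section $X$ and $Y$ are real Banach spaces and $0<\alpha\le1$. The first lemma uses a single property of the residual: doubling the displacement from a solution doubles the residual, up to a term of higher order.

**LEMMA 2.1.** *Let $N:B_{2R}(\bar x)\to[0,\infty)$ have zero set $C\ni\bar x$. Suppose that $\Lambda,c>0$ satisfy*

$$
|N(y+2u)-2N(y+u)|\le\Lambda\|u\|^{1+\alpha}\quad\text{whenever } y\in C,\ y+2u\in B_{2R}(\bar x),\tag{2}
$$

$$
N(x)\ge c\,d(x,C)^{1+\alpha}\quad\forall x\in B_R(\bar x).\tag{3}
$$

*If $c\ge10^6\Lambda/\alpha^2$, then*

$$
N(x)\ge\frac{cR^\alpha}{300}\,d(x,C)\quad\forall x\in B_{R/100}(\bar x).
$$

*Proof.* Replacing $N$ by $N(\bar x+R\,\cdot)/(cR^{1+\alpha})$, we may assume that $\bar x=0$, $R=c=1$ and $\Lambda\le10^{-6}\alpha^2$. Write $d=d(\cdot,C)$. We describe a way of improving an error bound and then apply it twice.

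Suppose that $N\ge a\,d^{1+\beta}$ on $B_r$, where $a>0$, $0<r\le1$ and $0<\beta\le\alpha$. Suppose also that

$$
\varepsilon(\delta):=(16\Lambda\delta^{\alpha-\beta}/a)^{1/2}\le 1/4\quad\text{for }0<\delta\le1 .
$$

Let $x$ satisfy $\delta:=d(x)>0$ and $\|x\|+3\delta<r$. Choose $y\in C$ with $\|x-y\|\le2\delta$, and put $x^+=2x-y$. We claim that

$$
\|x^+-x\|\le2\delta,\qquad N(x^+)\le2(1+\varepsilon(\delta))N(x),\qquad d(x^+)\ge2(1-\varepsilon(\delta))\delta.\tag{4}
$$

The first inequality is clear. The second holds because (2) gives $N(x^+)\le2N(x)+4\Lambda\delta^{1+\alpha}$, while $N(x)\ge a\delta^{1+\beta}$.

For the third, note that $d(x^+)\le\|x^+-y\|\le4\delta$. Take any $w\in C$ with $\|x^+-w\|\le5\delta$, and let $z=(y+w)/2$. Then $x-z=(x^+-w)/2$, so $z\in B_r$. Since $\|w-y\|\le9\delta$, applying (2) with $u=(w-y)/2$ gives $N(z)\le16\Lambda\delta^{1+\alpha}$. Hence

$$
d(z)\le\delta\,(16\Lambda\delta^{\alpha-\beta}/a)^{1/(1+\beta)}\le\varepsilon(\delta)\delta .
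$$

It follows that $\delta\le\frac12\|x^+-w\|+\varepsilon(\delta)\delta$. Taking the infimum over $w$ proves (4).

Now start from $x_0\in B_{r/10}$ with $d(x_0)>0$. Put $\delta_k=d(x_k)$, and set $x_{k+1}=x_k^+$ as long as $\delta_k<r/10$. By induction, $\delta_{k+1}\ge\frac32\delta_k$ and

$$
\|x_{k+1}\|\le\|x_0\|+2(\delta_0+\dots+\delta_k)\le\|x_0\|+6\delta_k<7r/10,
$$

so every step is admissible. The process stops at an index $\nu\ge1$ with $\delta_\nu\ge r/10$. There, $N(x_\nu)/\delta_\nu\ge a(r/10)^\beta$. Since $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$ for $0\le\varepsilon\le1/4$, (4) yields

$$
\frac{N(x_0)}{d(x_0)}\ge a\Big(\frac r{10}\Big)^\beta\exp\Big(-3\sum_{k<\nu}\varepsilon(\delta_k)\Big).\tag{5}
$$

First take $a=r=1$ and $\beta=\alpha$. Then $\varepsilon\le0.004\,\alpha$. Moreover $(3/2)^\nu\delta_0<1$, so $\nu\le\frac52\log(1/\delta_0)$. Thus (5) gives

$$
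N\ge\tfrac1{10}\,d^{1+\alpha/2}\quad\text{on }B_{1/10}.
$$

We may therefore take $a=r=1/10$ and $\beta=\alpha/2$. This time $\varepsilon(\delta)\le0.013\,\alpha\,\delta^{\alpha/4}$, and

$$
\sum_{k<\nu}\delta_k^{\alpha/4}\le\frac1{1-(2/3)^{\alpha/4}}\le\frac{11}\alpha .
$$

Hence (5) gives $N\ge d/(100e)\ge d/300$ on $B_{1/100}$. $\square$

For the rest of this section, $h$ maps a neighborhood of $\bar x\in X$ into $Y$, and $h(\bar x)=0$. Unless stated otherwise, $C=h^{-1}(0)$ and the residual is $\|h\|$. On $B_R(\bar x)$, the distance to $C$ equals the distance to $C\cap B_{2R}(\bar x)$.

**THEOREM 2.2.** *Let $L>0$, and let $h$ be differentiable with $\|h'(x)-h'(x')\|\le L\|x-x'\|^\alpha$ on $B_{2R}(\bar x)$. Suppose that*

$$
\|h(x)\|\ge c\,d(x,C)^{1+\alpha}\quad\forall x\in B_R(\bar x),\qquad\text{where } c\ge10^6L/\alpha^2.
$$

*Put $\sigma=cR^\alpha/300$ and $A=h'(\bar x)$. Then:*

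(i) *$\|h(x)\|\ge\sigma\,d(x,C)$ for all $x\in B_{R/100}(\bar x)$.*

(ii) *$\|Au\|\ge\sigma\,d(u,\ker A)$ for all $u\in X$. In particular, $A$ has closed range. Moreover, $T_C(\bar x)=\ker A$.*

(iii) *If $X=\ker A\oplus Z$ for a closed subspace $Z$, then near $0$ the set $C-\bar x$ is the graph of a $C^{1,\alpha}$ map from $\ker A$ to $Z$.*

(iv) *Let $\bar x$ be a local minimizer of $f$ on $C$. If $f$ is locally Lipschitz, then $f+\mu\|h\|$ is exact at $\bar x$. If $f$ is differentiable at $\bar x$, then $f'(\bar x)+A^*\lambda=0$ for some $\lambda\in Y^*$.*

*Proof.* Assume that $\bar x=0$.

(i) Whenever $x\pm u\in B_{2R}$, we have

$$
\|h(x+u)-2h(x)+h(x-u)\|\le\int_0^1L(2t\|u\|)^\alpha\|u\|\,dt\le L\|u\|^{1+\alpha}.
$$

Hence $N=\|h\|$ satisfies (2) with $\Lambda=L$, and Lemma 2.1 applies.

(ii) Fix $u\in X$. For small $t>0$, (i) provides $u_t$ with

$$
tu_t\in C,\qquad \|u_t-u\|\le\frac{\|h(tu)\|}{\sigma t}+t.
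$$

As $t\downarrow0$, we get $\limsup\|u_t-u\|\le\|Au\|/\sigma$ and $Au_t\to0$. In particular, $\ker A\subset T_C(0)$. The opposite inclusion follows from differentiability.

Given $\varepsilon>0$, repeat this construction to obtain $u^0=u,u^1,u^2,\dots$ with

$$
\|u^{k+1}-u^k\|\le\|Au^k\|/\sigma+2^{-k}\varepsilon,\qquad\|Au^{k+1}\|\le2^{-k}\varepsilon .
$$

This sequence converges to a point of $\ker A$ within distance $\|Au\|/\sigma+2\varepsilon(1+1/\sigma)$ of $u$. Letting $\varepsilon\downarrow0$ proves the inequality. Thus $A$ is bounded below on $X/\ker A$, and its range is closed.

(iii) Let $K=\ker A$, and let $\Pi$ be the projection onto $K$ along $Z$. By (ii), $A$ is bounded below on $Z$. So is $h'(x)$, uniformly for $x$ near $0$. We also have

$$
h(x)-h(x')=A(x-x')+o(\|x-x'\|)\quad\text{as }x,x'\to0.\tag{6}
$$

For $y,y'\in C$ near $0$, this gives $\|(\mathrm{Id}-\Pi)(y-y')\|=o(\|y-y'\|)$. Hence $\Pi$ is injective on $C$ near $0$, with a Lipschitz inverse.

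To see that the image is a neighborhood of $0$ in $K$, let $v\in K$ be small and put $y_0=0$. Given $y_k\in C$, put $e_k=v-\Pi y_k\in K$. By (6) and (i), there is $y_{k+1}\in C$ with

$$
\|y_{k+1}-y_k-e_k\|\le\|e_k\|/(2+2\|\Pi\|).
$$

Then $\|e_{k+1}\|\le\|e_k\|/2$ and $\|y_{k+1}\|\le3\|v\|$, so the iteration continues. It converges to a point $y\in C$ with $\Pi y=v$. Thus $C$ is locally the graph of a Lipschitz map $\eta$ from $K$ to $Z$.

Put $A_v=h'(v+\eta(v))$. For small $w\in K$,

$$
A_v\big(w+\eta(v+w)-\eta(v)\big)=o(\|w\|).
$$

Since $A_vZ$ is closed, it follows that $A_vK\subset A_vZ$, and then that $\eta'(v)=-(A_v|_Z)^{-1}A_v|_K$. The identity

$$
A_v(\eta'(v)-\eta'(v'))=(A_{v'}-A_v)(\mathrm{Id}_K+\eta'(v'))
$$

shows that $\eta'$ is $\alpha$-Hölder.

(iv) If $f$ has local Lipschitz constant $\ell$, then $f(x)\ge f(0)-\ell\,d(x,C)$ near $0$, and (i) gives exactness. If $f$ is differentiable at $0$, then $f'(0)$ vanishes on the subspace $T_C(0)=\ker A$. By the closed range theorem, it lies in the range of $A^*$. $\square$

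**COROLLARY 2.3.** *Let $h$ be $C^{1,\alpha}$ near $\bar x$. If an error bound of some order $p>1/(1+\alpha)$ holds at $\bar x$, then conclusions* (i)–(iv) *of Theorem 2.2 hold for some $R,\sigma>0$. In particular, an error bound of order $1$ holds.*

*Proof.* We have $d(x,C)^{1+\alpha}=o(\|h(x)\|)$, so the theorem applies for small $R$. $\square$

*Remark 2.1.* At the order $1/(1+\alpha)$ itself, with an unrestricted constant, the solution set can be any nonempty closed set $C\subset\mathbb R^n$. Indeed, the regularized distance $\Delta$ of [18, Chapter VI, Theorem 2] is comparable to $d(\cdot,C)$ and smooth off $C$, and its $k$th derivatives are $O(d(\cdot,C)^{1-k})$. Hence $h=\Delta^{1+\alpha}$ is $C^{1,\alpha}$ and has an error bound of order $1/(1+\alpha)$.

*Remark 2.2.* In infinite dimensions, exactness for one objective does not give multipliers. On $\ell^2$, let $h(x)=(2^{-j}x_j)_{j\ge1}$ and $f(x)=\sum_j2^{-j}x_j$. For every $p<1$,

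$$
|f(x)|\le\|h(x)\|^p\,\|x\|^{1-p}\sum_j2^{-j(1-p)},
$$

so the $l_p$ penalty function is exact at $0$. A multiplier would have all its entries equal to $-1$, so none exists.

The factor $10^6$ is not optimal. We now determine the optimal factor for $\alpha=1$ in a setting that includes all equations on $\mathbb R^n$. The essential case is the following lemma, which is proved in the appendix.

**LEMMA 2.4.** *Let $X$ be a Hilbert space, let $h'$ be $L$-Lipschitz near $\bar x$, and let $h'(\bar x)=0$. If $\|h(x)\|\ge c\,d(x,C)^2$ near $\bar x$ for some $c>L$, then $h$ vanishes identically near $\bar x$.*

**THEOREM 2.5.** *Let $X$ be a Hilbert space, and let $h'$ be $L$-Lipschitz near $\bar x$. Assume that the range of $h'(\bar x)$ is closed and complemented, as it is whenever $X$ or $Y$ is finite-dimensional. If $\|h(x)\|\ge c\,d(x,C)^2$ near $\bar x$ for some $c>L$, then an error bound of order $1$ holds at $\bar x$. The condition $c>L$ cannot be weakened to $c\ge L$.*

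*Proof.* Let $\bar x=0$, $A=h'(0)$ and $K=\ker A$. Let $\Pi$ be a bounded projection of $Y$ onto $AX$, and let $\pi:Y\to Y/AX$ be the quotient map. By the implicit function theorem, the set $\{\Pi h=0\}$ is parametrized near $0$ by

$$
\gamma(v)=v+\eta(v),\qquad v\in K,
$$

where $\eta$ is a $C^{1,1}$ map into $K^\perp$ with $\eta(0)=0$ and $\eta'(0)=0$.

Put $\tilde h=\pi\circ h\circ\gamma$, and let $\tilde C$ be its zero set. Since $\pi A=0$, we have $\tilde h'(0)=0$. The formula $\tilde h'=\pi h'(\gamma)\gamma'$ shows that $\tilde h'$ has Lipschitz constant at most $L+o(1)$ on $B_\rho$ as $\rho\downarrow0$. As $\pi$ is bounded below on $\ker\Pi$, we have $\|h(\gamma(v))\|=O(\|\tilde h(v)\|)$. In particular, $C=\gamma(\tilde C)$ near $0$.

Fix $\varepsilon>0$, and let $v$ be small with $\nu:=\|\tilde h(v)\|>0$. By the definition of the quotient norm and the open mapping theorem, there is $u$ with

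$$
\|h(\gamma(v))+Au\|\le(1+\varepsilon)\nu,\qquad\|u\|=O(\nu).
$$

By (6), $\|h(\gamma(v)+u)\|\le(1+2\varepsilon)\nu$ if $v$ is small enough. Projecting orthogonally onto $K$ gives

$$
d(v,\tilde C)\le d(\gamma(v),C)\le\sqrt{(1+2\varepsilon)\nu/c}+O(\nu).
$$

For small $\varepsilon$, Lemma 2.4 therefore applies to $\tilde h$. So $\tilde h=0$ near $0$, and $C$ coincides locally with $\{\Pi h=0\}$. Since $\Pi h:X\to AX$ is a submersion at $0$, we obtain $d(x,C)=O(\|\Pi h(x)\|)=O(\|h(x)\|)$.

Finally, $h(x)=x_1x_2$ on $\mathbb R^2$ has $L=1$ and satisfies $|h(x)|\ge d(x,C)^2$. Equality holds on the diagonal, so there is no error bound of order greater than $1/2$ at $0$. $\square$

We do not know whether the hypothesis on the range can be omitted from Theorem 2.5. It is not needed in Theorem 2.2.

Lemma 2.1 also applies to residuals that are not given as norms of smooth maps.

**THEOREM 2.6.** *Let $\varphi:X\to\mathbb R$ be $C^{3,1}$ near a local minimizer $\bar x$, with $\varphi(\bar x)=0$, and let $C=\varphi^{-1}(0)$. Suppose that one of the following holds:*

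(a) *$d(x,C)=o(\varphi(x)^{1/4})$ at $\bar x$;*

(b) *$\|\varphi'(x)\|\ge\kappa\,\varphi(x)^\theta$ near $\bar x$, for some $\kappa>0$ and $0<\theta<3/4$.*

*Then there is $\kappa'>0$ such that $\varphi(x)\ge\kappa'd(x,C)^2$ and $\|\varphi'(x)\|\ge\kappa'\varphi(x)^{1/2}$ near $\bar x$.*

*Proof.* Under (b), the derivative of $\varphi^{1-\theta}$ has norm at least $\kappa(1-\theta)$ at nearby points where $\varphi>0$. Ekeland's principle [5] then gives $d(x,C)=O(\varphi(x)^{1-\theta})$. So we may assume (a).

We verify (2) for $N=\sqrt\varphi$ by an estimate of Glaeser's type [7]. There are $\rho,M>0$ such that, for $y\in C$ near $\bar x$, $\|u\|=1$ and $|t|\le\rho$,

$$
0\le\varphi(y+tu)=t^2q(t),\qquad|q(t)-a-bt|\le Mt^2,\qquad0\le a\le M,
$$

where $a$ and $b$ depend on $y$ and $u$. Nonnegativity gives $|b|t\le a+Mt^2$ for $0<t\le\rho$. Take $t=\rho\sqrt{a/M}$, or let $t\downarrow0$ if $a=0$. This gives $|b|\le M_1\sqrt a$ with a uniform constant $M_1$. Hence $|q-a|\le M_1\sqrt a\,|t|+Mt^2$.

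Now use $|\sqrt q-\sqrt a|\le|q-a|/\sqrt a$ when $\sqrt a\ge|t|>0$, and $|\sqrt q-\sqrt a|\le|q-a|^{1/2}$ otherwise. In both cases,

$$
\big|N(y+tu)-\sqrt a\,|t|\big|\le M_2t^2
$$

with a uniform constant $M_2$. Thus (2) holds near $\bar x$ with $\alpha=1$ and $\Lambda=6M_2$. By (a) and Lemma 2.1, $\varphi(x)\ge\kappa'd(x,C)^2$ near $\bar x$.

For $x\notin C$ near $\bar x$, choose $y\in C$ with $\|x-y\|\le2d(x,C)$. Expansion at $y$ gives

$$
\varphi'(x)(x-y)=2\varphi(x)+O(\|x-y\|^3)\ge\varphi(x).
$$

Since $\|x-y\|=O(\varphi(x)^{1/2})$, the gradient inequality follows. $\square$

The function $\varphi(x)=x^4$ shows that both thresholds in Theorem 2.6 are sharp.

## 3. Nonlinear programming problems

We return to (P). Fix $\bar x\in C$, assume that the constraint functions are $C^{1,1}$ near $\bar x$, and discard the inequalities that are inactive at $\bar x$. The first lemma connects error bounds with exactness. It holds for any continuous residual $S\ge0$ on $\mathbb R^n$ with zero set $C$.

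**LEMMA 3.1.**

(i) *If an error bound of order $1$ holds at $\bar x$, then $f+\mu S$ is exact at $\bar x$ for every locally Lipschitz $f$ that has a local minimum on $C$ at $\bar x$.*

(ii) *If $d(x,C)=o(S(x)^{1/2})$ fails at $\bar x$, then there is a $C^1$ function $f$, vanishing on $C$, such that $f+\mu S^p$ is not exact at $\bar x$ for any $p>1/2$.*

*Proof.* Statement (i) is classical and is proved as in Theorem 2.2(iv).

In (ii), there are $M>0$ and $x_k\to\bar x$ with $d_k:=d(x_k,C)\in(0,1)$ and $S(x_k)\le Md_k^2$. Pass to a subsequence with $d_{k+1}<d_k/4$. The balls $B_{d_k/2}(x_k)$ are then pairwise disjoint and miss $C$. Take a smooth function $\chi$ supported in $B_{1/2}$ with $\chi(0)=1$, and put

$$
f(x)=-\sum_k\frac{d_k}{|\log d_k|}\,\chi\Big(\frac{x-x_k}{d_k}\Big).
$$

The terms have disjoint supports and their $C^1$ norms tend to zero. So $f$ is $C^1$, and it vanishes on $C$. For any $\mu>0$ and $p>1/2$,

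$$
f(x_k)+\mu S(x_k)^p\le-\frac{d_k}{|\log d_k|}+\mu M^pd_k^{2p}<0
$$

for all large $k$. $\square$

Define the linearized cone and two index sets by

$$
L_C(\bar x)=\{u\mid\nabla g_i(\bar x)^Tu\le0\ \ \forall i\in I,\quad\nabla h_j(\bar x)^Tu=0\ \ \forall j\in J\},
$$

$$
I_-=\{i\in I\mid\nabla g_i(\bar x)^Tu=0\ \ \forall u\in L_C(\bar x)\},\qquad I_+=I\setminus I_- .
$$

The set $I_-$ is the one used in the constant rank condition of [2]. We impose no rank condition. Our hypothesis is

$$
g_i(x)=0\quad\text{for all $i\in I_-$ and all $x\in C$ near $\bar x$.}\tag{7}
$$

It holds in each of the following cases:

- There are no inequalities.
- Some $u$ satisfies $\nabla h_j(\bar x)^Tu=0$ for all $j$ and $\nabla g_i(\bar x)^Tu<0$ for all $i$. The equations may be arbitrarily degenerate.
- The set $C$ is convex and each $g_i$ is convex on $C$. In this case $g_i(x)\ge\nabla g_i(\bar x)^T(x-\bar x)=0$ for $i\in I_-$ and $x\in C$.

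Let $H$ be the map with components $h_j$, $j\in J$, and $g_i$, $i\in I_-$. Let $\tilde H$ consist of a maximal family of these components whose gradients at $\bar x$ are linearly independent.

**THEOREM 3.2.** *Assume that the constraints are $C^{1,1}$ near $\bar x$ and that* (7) *holds. Then the following conditions at $\bar x$ are equivalent:*

(a) *$d(x,C)=o(S(x)^{1/2})$.*

(b) *An error bound of some order $p>1/2$ holds.*

(c) *An error bound of order $1$ holds.*

(d) *Near $\bar x$, the set $C$ coincides with $\{x\mid\tilde H(x)=0,\ g_i(x)\le0\ \forall i\in I_+\}$.*

(e) *For every $C^1$ objective having a local minimum on $C$ at $\bar x$, some $l_p$ penalty function with $p>1/2$ is exact.*

(f) *For every locally Lipschitz objective having a local minimum on $C$ at $\bar x$, the $l_1$ penalty function is exact.*

*Proof.* Clearly (c)$\Rightarrow$(b)$\Rightarrow$(a), and Lemma 3.1 gives (c)$\Rightarrow$(f)$\Rightarrow$(e)$\Rightarrow$(a). It remains to prove (a)$\Rightarrow$(d)$\Rightarrow$(c).

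Assume that $\bar x=0$. Summing one suitable vector of $L_C(0)$ for each $i\in I_+$, we obtain $e$ with

$$
H'(0)e=0,\qquad\nabla g_i(0)^Te<0\quad\forall i\in I_+.\tag{8}
$$

Put

$$
M=\{\tilde H=0\},\qquad\Omega=\{g_i\le0\ \forall i\in I_+\},\qquad\Omega^\circ=\{g_i<0\ \forall i\in I_+\}.
$$

Near $0$, the set $M$ is a manifold with tangent space $K=\ker H'(0)$ at $0$. By (7), $C=\{H=0\}\cap\Omega\subset M$ near $0$. Give the target of $H$ the $l_1$ norm, so that $S\le\|H\|$ on $\Omega$. Let $L>0$ be a Lipschitz constant of $H'$ near $0$.

(a)$\Rightarrow$(d). We work in a neighborhood of $0$ on which $S\ge10^6L\,d(\cdot,C)^2$. By Theorem 2.2, near each $y\in C\cap\Omega^\circ$ the set $C$ is a $C^1$ manifold of dimension $\dim\ker H'(y)$. We first find a point at which this manifold is open in $M$.

By (8), there is $\theta>0$ such that $B_{4\theta t}(te)\subset\Omega^\circ$ for all small $t>0$. Also $S(te)=O(t^2)$. Hence (a) provides $y_t\in C$ with $y_t=te+o(t)$. For any fixed $c\ge10^6L$ and all small $t$, Theorem 2.2 applies to $H$ at $y_t$ with $R=\theta t$. It gives

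$$
\|H'(y_t)u\|\ge\frac{c\,\theta t}{300}\|u\|\quad\forall u\perp\ker H'(y_t).
$$

On the other hand, $\|H'(y_t)-H'(0)\|\le L(\|e\|+1)t$. If $c$ is chosen large, then $H'(0)$ is injective on $(\ker H'(y_t))^\perp$. Hence $\dim\ker H'(y_t)\ge\dim M$, and $y_t$ is interior to $C$ relative to $M$.

Parametrize $M$ by $\gamma(v)=v+\eta(v)$, where $v\in K$, $\eta(v)\in K^\perp$ and $\eta'(0)=0$. Then $y_t=\gamma(v_t)$ with $v_t=te+o(t)$. Fix a sufficiently small $t$. By (8), each $g_i\circ\gamma$ with $i\in I_+$ has negative derivative in the direction $v_t$ throughout a ball about $0$ that contains $v_t$.

Let $v\in K$ be sufficiently small, with $\gamma(v)\in\Omega$. The points $\gamma(v+sv_t)$, $0<s\le1$, lie in $\Omega^\circ$. Let $T$ be the set of $s\in(0,1]$ for which this point is interior to $C$ relative to $M$. Then $T$ is open in $(0,1]$ and contains $1$.

The set $T$ is also closed in $(0,1]$. Indeed, a limit of points of $T$ gives a point of $C\cap\Omega^\circ$. Near that point $C$ is a manifold containing open pieces of $M$, so it has the dimension of $M$ and is open in $M$.

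Therefore $T=(0,1]$, and $\gamma(v)\in C$ because $C$ is closed. This proves (d).

(d)$\Rightarrow$(c). Suppose that (c) fails. Then there are $x_k\to0$ with $d_k:=d(x_k,C)>0$ and $S(x_k)=o(d_k)$. Let $y_k$ be a nearest point of $C$ to $x_k$, and assume that $(x_k-y_k)/d_k\to u$. By (7), $H(y_k)=0$, so $H(x_k)/d_k\to H'(0)u$. Consequently,

$$
\nabla h_j(0)^Tu=0\quad\forall j\in J,\qquad\nabla g_i(0)^Tu\le0\quad\forall i\in I_-.
$$

By (8), $u+se\in L_C(0)$ for large $s$. The definition of $I_-$ then gives $H'(0)u=0$, so $\tilde H(x_k)=o(d_k)$.

By (8), the system in (d) satisfies the Mangasarian–Fromovitz condition. It therefore has an error bound of order $1$ [17]. This gives $d_k=o(d_k)$, a contradiction. $\square$

*Example 3.1.* Hypothesis (7) cannot be omitted. For positive integers $a$ and $b$, let

$$
g_1(x)=-x_2,\qquad g_2(x)=x_1^{2b}(x_1^{2a}-x_2),\qquad\bar x=0\in\mathbb R^2 .
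$$

Then $C=\{x\mid x_2\ge x_1^{2a}\}$. Near $0$, the distance to $C$ is comparable to $s=(x_1^{2a}-x_2)_+$, and $S=(-x_2)_++x_1^{2b}s$.

If $x_1^{2a}\ge s/2$, then $S\ge(s/2)^{b/a}s$. Otherwise $S\ge-x_2>s/2$. On the line $x_2=0$ we have $S=s^{(a+b)/a}$. The best order is therefore $a/(a+b)$, which can be any rational number in $(0,1)$. Here $2\in I_-$, but $g_2$ does not vanish identically on $C$ near $0$.

## 4. Complementarity constraints

Call a closed set $D\subset\mathbb R^m$ a *sign set* if membership of $z$ in $D$ depends only on the signs ($+$, $0$ or $-$) of the components of $z$. Examples are $\mathbb R_-$, $\{0\}$, the complementarity set $\{(a,b)\ge0\mid ab=0\}$, and their products. The constraints of (P), together with any complementarity constraints $0\le G_k(x)\perp H_k(x)\ge0$, thus take the form $\Phi(x)\in D$. The residual $d(\Phi(x),D)$ is equivalent to the penalty term

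$$
S(x)+\sum_k|\min\{G_k(x),H_k(x)\}|
$$

used in [14].

Let $\Phi:\mathbb R^n\to\mathbb R^m$ be continuous with $\Phi(\bar x)\in D$, and put $C(b)=\{x\mid\Phi(x)-b\in D\}$. We say that a *uniform error bound of order $p$* holds at $\bar x$ if there are $\tau,\rho>0$ such that

$$
d(x,C(b))\le\tau\,d(\Phi(x)-b,D)^p\tag{9}
$$

whenever $x\in B_\rho(\bar x)$, $\|b\|<\rho$ and $C(b)\cap B_\rho(\bar x)\ne\emptyset$. As in Hoffman's theorem [8], inconsistent right-hand sides are excluded. The property therefore does not require metric regularity.

**THEOREM 4.1.** *Let $D$ be a sign set, and let $\Phi$ be $C^{1,1}$ near $\bar x$. A uniform error bound of order $p>1/2$ at $\bar x$ implies a uniform error bound of order $1$.*

*Proof.* Near $0$, the set $D-\Phi(\bar x)$ coincides with a sign set. After translating and decreasing $\rho$, we may thus assume that $\bar x=0$ and $\Phi(0)=0$. Sign sets are cones. We may also assume that, on $B_\rho$, the derivative $\Phi'$ is $L$-Lipschitz and has norm at most $M$, where $L,M\ge1$.

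We first claim that there are $\varepsilon_0\in(0,1)$ and $\rho_1>0$ with the following property. Let $y\in B_{\rho_1}$, $A=\Phi'(y)$, $z\in D$ and $\|u\|=1$. Then

$$
d(z+Au,D)\le\varepsilon_0\quad\Longrightarrow\quad z+Av\in D\ \text{ for some $v$ with }\|v-u\|\le1/4.\tag{10}
$$

Truncating the components of $z$ to $[-3M,3M]$ does not change the signs of $z+w$ when $\|w\|\le2M$. It therefore affects neither side of (10), and we may assume that $\|z\|\le3M\sqrt m$.

Put $\varepsilon_k=2^{-k}\varepsilon_0$ and $t_k=\varepsilon_k/(4L)$. Since $p>1/2$, we can choose $\varepsilon_0$ and $\rho_1$ so that

$$
\sum_{k\ge0}\tau(6L)^pt_k^{2p-1}\le\frac14,\qquad M\rho_1+3M\sqrt m\,t_0<\rho.\tag{11}
$$

Start from $u_0=u$. Suppose that $\|u_k\|\le2$ and $d(z+Au_k,D)\le\varepsilon_k$. For $b=\Phi(y)-t_kz$ we have $\|b\|<\rho$, $y\in C(b)$ and

$$
d(\Phi(y+t_ku_k)-b,D)\le t_k\varepsilon_k+2Lt_k^2=6Lt_k^2 .
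$$

By (9), there is $u_{k+1}$ with

$$
y+t_ku_{k+1}\in C(b),\qquad\|u_{k+1}-u_k\|\le\tau(6L)^pt_k^{2p-1}.
$$

By (11), $\|u_{k+1}-u\|\le1/4$. Expansion at $y$ then gives $d(z+Au_{k+1},D)\le2Lt_k=\varepsilon_{k+1}$. The sequence $u_k$ converges, and its limit $v$ proves (10).

Now let $\rho_2>0$ be small. Take $x\in B_{\rho_2}$ and $\|b\|<\rho_2$ with $C(b)\cap B_{\rho_2}\neq\emptyset$. Let $y$ be a nearest point of $C(b)$ to $x$, and put $\delta=\|x-y\|<2\rho_2$. Suppose that

$$
\delta>0\quad\text{and}\quad d(\Phi(x)-b,D)\le\varepsilon_0\delta/2.
$$

Then $z=(\Phi(y)-b)/\delta\in D$ and $u=(x-y)/\delta$ satisfy

$$
d(z+\Phi'(y)u,D)\le\varepsilon_0/2+L\delta/2\le\varepsilon_0 .
$$

The vector $v$ from (10) satisfies $d(\Phi(y+\delta v)-b,D)\le L\delta^2$. Applying (9) once more, we get

$$
\delta\le\|x-y-\delta v\|+d(y+\delta v,C(b))\le\delta/4+\tau L^p\delta^{2p}.
$$

This is impossible if $\rho_2$ is small. Hence (9) holds with order $1$, constant $2/\varepsilon_0$ and radius $\rho_2$. $\square$

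For monotone problems, uniformity in the right-hand side is unnecessary. Let $P\subset\mathbb R^n$ be a convex polyhedron with projection $\Pi_P$, and let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$. The variational inequality

$$
x\in P,\qquad\langle F(x),z-x\rangle\ge0\quad\forall z\in P\tag{12}
$$

has the natural residual $r(x)=\|x-\Pi_P(x-F(x))\|$ and the solution set $C=r^{-1}(0)$. For $P=\mathbb R^n_+$ it is the complementarity problem, and $r(x)=\|\min\{x,F(x)\}\|$.

For $y\in C$, let $\mathcal L(y)$ be the set of $u$ such that, for all small $t>0$, the point $y+tu$ solves (12) with $F$ replaced by its linearization at $y$. When $P=\mathbb R^n_+$, this is the MPCC-linearized cone considered in [14].

**THEOREM 4.2.** *Let $\bar x\in C$, and let $F$ be monotone on the intersection of the polyhedron $P$ with a neighborhood of $\bar x$. The following conditions are equivalent:*

(a) *The residual $r$ gives an error bound of order $1$ at $\bar x$.*

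(b) *$\mathcal L(y)\subset T_C(y)$ for all $y\in C$ near $\bar x$.*

*If $F$ is $C^{1,1}$ near $\bar x$, they are also equivalent to:*

(c) *$d(x,C)=o(r(x)^{1/2})$ at $\bar x$.*

*In that case, an error bound of any order $p>1/2$ implies one of order $1$.*

*Proof.* For $u\in\mathcal L(y)$ and small $t>0$, nonexpansiveness of $\Pi_P$ gives

$$
r(y+tu)\le\|F(y+tu)-F(y)-tF'(y)u\|.\tag{13}
$$

Thus (a) implies (b). It clearly implies (c). We now assume (b), or (c) together with $F\in C^{1,1}$, and prove (a).

Translate $\bar x$ to $0$, and replace $P$ by its tangent cone at $0$. This changes neither $r$ nor $\mathcal L$ near $0$. With the dual cone $P^+=\{w\mid\langle w,a\rangle\ge0\ \forall a\in P\}$, problem (12) reads

$$
x\in P,\qquad F(x)\in P^+,\qquad\langle x,F(x)\rangle=0.
$$

Replace $C$ by its intersection with a small open ball $U$ about $0$. Put $W=\operatorname{span}C$ and $A=F'(0)$.

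*Step 1: the structure of $C$.* By Minty's lemma, $C$ consists of the points $y\in P\cap U$ with $\langle F(z),z-y\rangle\ge0$ for all $z\in P\cap U$. So $C$ is convex. We shall use our assumption only through two consequences:

$$
\mathcal L(0)\subset W,\tag{14}
$$

$$
y\in C\text{ near }0\ \text{ and }\ W\subset\mathcal L(y)\quad\Longrightarrow\quad y\in\operatorname{ri}C.\tag{15}
$$

Both are immediate from (b). Under (c), (14) follows from (13). To obtain (15), suppose that $y\notin\operatorname{ri}C$ and take a unit normal $u\in W$ to $C$ at $y$. Then $d(y+tu,C)=t$. But (13) gives $r(y+tu)\le Lt^2/2$, where $L$ is a Lipschitz constant of $F'$. This contradicts (c) when $y$ is close to $0$.

For $y,y'\in C$, monotonicity gives $\langle F(y),y'\rangle+\langle F(y'),y\rangle\le0$. Both terms are nonnegative, so both vanish.

Next, let $y$ be a convex combination of $y_1,y_2\in C$, and let $a\in P$. For small $t>0$,

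$$
\langle F(y+ta),y+ta-y_i\rangle\ge\langle F(y_i),y+ta-y_i\rangle=t\langle F(y_i),a\rangle .
$$

Take the same convex combination of these two inequalities, divide by $t$, and let $t\downarrow0$. This shows that $\langle F(\cdot),a\rangle$ is concave on $C$.

Choose finitely many generators $a_i$ of $P$ and $b_j$ of $P^+$. Call the functions $\langle F(\cdot),a_i\rangle$ and $\langle b_j,\cdot\rangle$ *slacks*. They are nonnegative and concave on $C$. Fix $e\in\operatorname{ri}C$. A slack that vanishes at $e$ vanishes on all of $C$. Call the other slacks *proper*.

Let $Q$ and $Q'$ be the faces of $P$ and $P^+$ with $e\in\operatorname{ri}Q$ and $F(e)\in\operatorname{ri}Q'$. Then

$$
Q\perp Q',\qquad C\subset Q,\qquad F(C)\subset Q',\qquad F'(y)W\subset\operatorname{span}Q'\quad\forall y\in C.\tag{16}
$$

The last inclusion follows by differentiating along segments in $C$. Concavity on the segment $[0,e]$ gives $F(0)+Ae-F(e)\in P^+\cap\operatorname{span}Q'=Q'$. Therefore

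$$
F(0)+Ae\in\operatorname{ri}Q'.\tag{17}
$$

Suppose now that (a) fails. Take $x_k\to0$ with $d_k:=d(x_k,C)>0$ and $r(x_k)=o(d_k)$. Let $y_k$ be the nearest point of $C$ to $x_k$, and assume that $(x_k-y_k)/d_k\to u$.

*Step 2: $u\in W$.* Put $p_k=\Pi_P(x_k-F(x_k))$ and $q_k=p_k-x_k+F(x_k)$. Then $p_k\in P$, $q_k\in P^+$, $p_k\perp q_k$, and

$$
(p_k-y_k)/d_k\to u,\qquad(q_k-F(y_k))/d_k\to Au .
$$

Polyhedral cones are closed, and $\langle p_k-y_k,q_k-F(y_k)\rangle\le0$. Hence

$$
u\in P+\operatorname{span}Q,\qquad Au\in P^++\operatorname{span}Q',\qquad\langle u,Au\rangle\le0.\tag{18}
$$

Along a subsequence, all $p_k$ lie in the relative interior of one face of $P$. That face is orthogonal to every $q_k$, and hence to their limit $F(0)$. Since also $y_k\perp F(0)$, we obtain $u\perp F(0)$.

By monotonicity and the continuity of $F'$, the quadratic form $\langle v,Av\rangle$ is nonnegative on $\operatorname{span}P$. Its zeros there form a subspace. This subspace contains $u$ by (18) and $e$ by (16). Using (17) and (18), we find that, for small $t>0$, the vector $v=e+tu$ satisfies

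$$
v\in P,\qquad F(0)+Av\in P^+,\qquad\langle v,F(0)\rangle=\langle v,Av\rangle=0 .
$$

So $sv$ solves the linearized problem for $0\le s\le1$. By (14), $v\in W$, and therefore $u\in W$.

*Step 3: a solution within $o(d_k)$ of $x_k$.* Let $x_k'$ be the projection of $x_k$ onto $W$. By Step 2, $\|x_k'-x_k\|=o(d_k)$. Hence the negative part of each slack at $x_k'$ is $o(d_k)$.

A proper slack $\psi$ either has $\psi(0)>0$ or, by concavity, has $\psi'(0)e\ge\psi(e)>0$. Consequently, there are a small $\bar t\in(0,1)$ and positive numbers $t_k=o(d_k)$ such that, for large $k$, all proper slacks are positive on the segment

$$
\Sigma_k=\{x_k'+te\mid t_k\le t\le\bar t\}\subset W.
$$

We may take these segments inside the neighborhood on which (15) holds.

Since $\bar te\in\operatorname{ri}C$, the endpoint $x_k'+\bar te$ belongs to $C$ for large $k$. If $y\in\Sigma_k\cap C$, then $y\in\operatorname{ri}Q$ and $F(y)\in\operatorname{ri}Q'$. So $W\subset\mathcal L(y)$ by (16), and $y\in\operatorname{ri}C$ by (15).

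Thus $\Sigma_k\cap C$ is nonempty, open and closed in $\Sigma_k$, and so $\Sigma_k\subset C$. This gives $d_k\le\|x_k-x_k'\|+t_k\|e\|=o(d_k)$, a contradiction. $\square$

**COROLLARY 4.3.** *In the setting of Theorem 4.2, let $F$ be $C^{1,1}$ near $\bar x$. Exactly one of the following holds:*

(i) *$f+\mu r$ is exact at $\bar x$ for every locally Lipschitz $f$ that has a local minimum on $C$ at $\bar x$.*

(ii) *There is a $C^1$ function $f$, vanishing on $C$, for which $f+\mu r^p$ is not exact at $\bar x$ for any $p>1/2$.*

*Proof.* Apply Lemma 3.1 to the residual $r$, and use the equivalence of (a) and (c) in Theorem 4.2. $\square$

*Remark 4.1.* The equivalence of (a) and (b) is a counterpart, for monotone variational inequalities, of Li's theorem [10] relating Abadie's condition to error bounds for differentiable convex inequalities. Theorem 4.2 covers the minimization of a convex $C^{2,1}$ function over a polyhedron, where (a) is the local form of the error bound of Luo and Tseng [11]. It also covers the KKT system of a convex program with $C^{2,1}$ data. For these problems, assuming an error bound of order $p\in(1/2,1)$ is the same as assuming one of order $1$.

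*Example 4.1.* Monotonicity cannot be omitted. With $g_2$ and $S$ from Example 3.1, take

$$
P=\mathbb R\times\mathbb R_+^2,\qquad F(x)=(x_3,\,0,\,-g_2(x_1,x_2)).
$$

Then $r(x)$ is comparable to $|x_3|+S(x_1,x_2)$. The best order at $0$ is again $a/(a+b)$.

## Appendix. Proof of Lemma 2.4

We may assume that $\bar x=0$, $X\neq\{0\}$ and $L>0$. Put $N=\|h\|$ and

$$
m=\limsup_{x\to0}\frac{N(x)}{\|x\|^2}\in[0,L/2].
$$

We first show that $m=0$. Suppose that $m>0$, and choose $z_k\to0$ with $N(z_k)/\|z_k\|^2\to m$. Write $z_k=r_ke_k$ with $r_k=\|z_k\|$. Take $\ell_k\in Y^*$ of norm one with $\ell_k(h(z_k))=N(z_k)$, and define

$$
\phi_k(x)=r_k^{-2}\,\ell_k(h(r_kx)),\qquad x\in B_4 .
$$

Then $\phi_k(0)=0$, $\nabla\phi_k(0)=0$, and $\nabla\phi_k$ is $L$-Lipschitz.

The function $\phi_k-m\|\cdot\|^2$ has a $2L$-Lipschitz gradient. Its supremum over $B_4$ and its value at $e_k$ both tend to zero. Moving a distance $t\in(0,1]$ from $e_k$ along its gradient shows that

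$$
t\,\|\nabla\phi_k(e_k)-2me_k\|\le Lt^2+o(1).
$$

Since $t$ is arbitrary, $\nabla\phi_k(e_k)-2me_k\to0$.

Put $a=L/2-m$ and $s=1-a/L\in(1/2,1]$. The function $\psi_k=\frac L2\|\cdot\|^2-\phi_k$ is convex on $B_4$. Expansions at $0$ and at $e_k$ give, uniformly on $B_4$,

$$
\psi_k(x)\le L\|x\|^2,\tag{19}
$$

$$
\psi_k(x)\le a+2a\langle e_k,x-e_k\rangle+L\|x-e_k\|^2+o(1)=L\|x-se_k\|^2+as+o(1).\tag{20}
$$

By the assumed error bound, there are $w_k$ with $r_kw_k\in C$ and $\|w_k-e_k\|^2\le m/c+o(1)$. In particular, $\|w_k\|\le2$ for large $k$. Let $v_k=w_k-e_k/2$ and $\lambda=1/(2s)\in(0,1)$, so that

$$
w_k=\lambda(v_k+se_k)+(1-\lambda)v_k .
$$

Apply (20) at $v_k+se_k$ and (19) at $v_k$. Since $\phi_k(w_k)=0$, convexity yields

$$
\frac L2\|w_k\|^2=\psi_k(w_k)\le L\Big\|w_k-\frac{e_k}2\Big\|^2+\frac a2+o(1).
$$

This rearranges to $m\le L\|w_k-e_k\|^2+o(1)$. Hence $m\le Lm/c<m$, a contradiction. Therefore $m=0$.

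Now let $\varepsilon=\sqrt L/4$. Choose $r>0$ so that the hypotheses hold on $B_{3r}$ and $\sqrt{N(x)}\le\varepsilon r/4$ for $\|x\|\le r$. Suppose that $N(x_0)>0$ for some $x_0\in B_{r/2}$. Ekeland's principle [5], applied to $-\sqrt N$ on the closed ball of radius $r$, gives a point $z$ of that ball with

$$
\sqrt{N(z)}\ge\sqrt{N(x_0)}+\varepsilon\|z-x_0\|,\qquad\sqrt{N(x)}\le\sqrt{N(z)}+\varepsilon\|x-z\|\quad\text{for }\|x\|\le r .
$$

The first inequality shows that $\nu:=N(z)>0$ and $\|z\|<3r/4$.

Choose $\ell\in Y^*$ of norm one with $\ell(h(z))=\nu$, and put $\phi=\ell\circ h$. Since $\phi\le N$, the second inequality gives $\|\nabla\phi(z)\|\le2\varepsilon\sqrt\nu$. The function $\phi$ vanishes on $C$, and $\delta:=d(z,C)$ satisfies $\delta^2\le\nu/c<\nu/L$. Expanding $\phi$ at $z$, we obtain

$$
\nu\le2\varepsilon\sqrt\nu\,\delta+\frac L2\delta^2<\frac\nu2+\frac\nu2 .
$$

This contradiction shows that $h=0$ on $B_{r/2}$. $\square$
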